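# A SMOOTHING SPLINE INTERPRETATION OF LEAST SQUARES UNDER A BOUND ON THE m-TH DERIVATIVES, WITH AT LEAST 2m REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonparametric least squares is often made consistent by bounding the derivatives of the candidate functions up to some order $m$. We determine what such a bound does to the estimator when there are $K\ge 2m$ regressors. The regressors are i.i.d. on a cube with a continuous positive density, and the errors have finite variance and a continuous positive scale function. Uniformly over true functions that satisfy the bounds with a fixed margin, the estimator equals a deterministic nonlinear smoothing spline of the true function, up to a mean squared error $o(\lambda_N)$. The smoothing parameter is $\lambda_N=N^{-m/K}$ if $K>2m$, and $\lambda_N=(\log N/2N)^{1/2}$ if $K=2m$.

The penalty of this spline is created by the fitting of the noise. For $K>2m$ it is given by a superadditive limit. For $K=2m$ it is characterized by an elliptic inequality and does not depend on the error distribution. We deduce first order expansions of the risk and of the residual sum of squares, and show that weighted averages of the fitted values need not be root-$N$ consistent. With $m=2$, the results apply to Pinheiro's bounded Taylor-penalty estimator when $K\ge4$ and the squared bandwidth is $o(\lambda_N)$.

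## 1. INTRODUCTION

Consider the regression model

$$y_i=f^0(x_i)+\varepsilon_i\qquad(i=1,\dots,N),\tag{1.1}$$

with $K$ regressors. PINHEIRO (1991) proposed estimating $f^0$ by minimizing

$$N^{-1}\sum_{i}[y_i-f(x_i)]^2+N^{-1}\sum_s N_s^{-1}\sum_i w_{si}(r_{si}/h)^2 .\tag{1.2}$$

Here $r_{si}$ is the error at $x_i$ of the first order Taylor expansion of $f$ about $x_s$. The bounded weights $w_{si}\geq 0$ vanish when $|x_i-x_s|>h$, and $N_s$ counts those that are positive. The second term was designed to imitate the roughness penalty of a smoothing spline.

Pinheiro's consistency theorem, which follows GALLANT and NYCHKA (1987), restricts $f$ to functions whose derivatives up to order two are bounded by a constant $B$. On that class the penalty is uniformly $O(h^2)$, and the theorem holds however fast $h$ tends to zero. The regularization is then supplied by the bound, although the bound is dropped in the computations. We ask what kind of regularization it supplies.

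Suppose derivatives up to order $m$ are bounded. For $K<2m$, least squares attains the optimal mean squared error $N^{-2m/(2m+K)}$ (STONE (1982), van de GEER (1990)). For $K>2m$, the entropy method gives only $N^{-m/K}$, and BIRGÉ and MASSART (1993) showed that such a loss can really occur. KUR, GAO, GUNTUBOYINA and SEN (2024) established suboptimality for convex regression. KUR, PUTTERMAN and RAKHLIN (2023) showed in wide generality that suboptimality must come from the bias. The recent preprint arXiv:2612.35456 determines the dimensions in which convex and Lipschitz least squares miss the minimax rate, and arXiv:2612.45956 studies convex least squares at strongly convex functions. As far as we know, this literature bounds the size of the bias without identifying it.

We identify it, for all $m\geq 1$ and $K\ge2m$, under assumptions (A1)–(A3) below. Up to a mean squared error $o(\lambda_N)$, the estimator is the minimizer of

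$$\int (f-f^0)^2\,p\,dx+2\lambda_N\int a(x)\,W(D^mf)\,dx .\tag{1.3}$$

In this expression $p$ is the design density, $a$ is an explicit weight and $W$ is a convex function. The mechanism is simple to describe. Least squares gains from fitting the noise with small oscillations, and the room available for them depends on how far the $m$-th derivatives of the underlying curve are from the bound. The estimator therefore flattens the curve to make room. The bound acts as a spline penalty, with a smoothing parameter of larger order than the optimal one.

The proof is a homogenization argument in the sense of DAL MASO and MODICA (1986). For $K>2m$, the function $W$ comes from superadditivity, as does the transportation constant of DOBRIĆ and YUKICH (1995). For $K=2m$, all scales contribute equally and that argument fails. We then remove a small fraction of the scales, compute their contribution, and obtain a differential inequality for the limit. The Fourier and truncation steps come from the work on matching of AMBROSIO, STRA and TREVISAN (2019) and BOBKOV and LEDOUX (2021). The comparison of lower and upper limits borrows from BARLES and SOUGANIDIS (1991) and KRYLOV (2000). The selection of a scale at which a function is nearly polynomial is a standard device of quantitative differentiation (JONES (1988)).

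Section 2 gives the assumptions and constructs the penalty. Section 3 proves the equivalence with (1.3), and section 4 draws its statistical consequences. The remaining proofs are in the appendices.

## 2. THE PENALTY INDUCED BY THE BOUND

Let $\mathcal X=[0,1]^K$. Write $D^mf=(D^\alpha f)_{|\alpha|=m}$ and, for $\theta\in\mathbb R^K$, $\theta^m=(\theta^\alpha)_{|\alpha|=m}$. Let $\mathcal C$ be a compact convex set of such vectors, with $0$ in its interior, and let $B>0$. Define

$$\mathcal A=\{f\in W^{m,\infty}(\mathcal X): D^mf\in\mathcal C\text{ a.e.}\},\qquad \mathcal F=\{f\in\mathcal A:|D^\alpha f|\le B\text{ for }|\alpha|<m\}.$$

The closure of Pinheiro's class is obtained with $m=2$ and $\mathcal C$ a product of intervals $[-B,B]$.

**Assumption (A1):** $K\ge2m$, and the $x_i$ are i.i.d. with a continuous, strictly positive density $p$ on $\mathcal X$.

**Assumption (A2):** $\varepsilon_i=l(x_i)e_i$, where $l$ is continuous and strictly positive on $\mathcal X$. The $e_i$ are i.i.d., independent of the regressors, with mean zero and variance one.

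**Assumption (A3):** For a fixed $\eta>0$, $f^0$ belongs to $\mathcal F_\eta$. This is the set of $f$ such that $|D^\alpha f|\le B-\eta$ for $|\alpha|<m$ and $D^mf\in\mathcal C_\eta=\{H\in\mathcal C:\operatorname{dist}(H,\partial\mathcal C)\ge\eta\}$ a.e.

We use the normalizations

$$\gamma(n)=\begin{cases}n^{1-m/K}\\ (n\log n)^{1/2}\end{cases}\qquad \lambda_N=\begin{cases}N^{-m/K}&\text{if }K>2m\\ (\log N/2N)^{1/2}&\text{if }K=2m\end{cases}\tag{2.1}$$

and the weight $a(x)=l(x)p(x)^{1-m/K}$. Note that $\gamma(n)/\sqrt n\to\infty$ and $\lambda_N\sqrt N\to\infty$.

For a cube $Q$, let $W_0(Q)$ be the set of functions in $W^{m,\infty}(\mathbb R^K)$ that vanish outside $Q$. Let $z_1,z_2,\dots$ be i.i.d. uniform on $\mathcal X$ and independent of the $e_i$. For $H\in\mathcal C$ put

$$V_n(H)=\max\Big\{\sum_{i\le n}e_iu(z_i):u\in W_0(\mathcal X),\ H+D^mu\in\mathcal C\Big\},\qquad g_n(H)=\frac{E\,V_n(H)}{\gamma(n)} .\tag{2.2}$$

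Thus $g_n(H)$ measures how much noise can be fitted around a curve whose $m$-th derivatives equal $H$.

**Theorem 2.1:** *Let $K\geq 2m$, and let the $e_i$ be as in (A2). Then $g_n$ converges on $\mathcal C$ to a continuous concave function $G$, which is positive in the interior and zero on the boundary.*

*If $K=2m$, then $G$ does not depend on the law of the $e_i$. In the interior of $\mathcal C$ it is the smallest non-negative concave function $\Psi$ satisfying*

$$\Psi(H)\ \ge\ c_K\int_{S^{K-1}}\frac{d\theta}{-D^2\Psi(H)[\theta^m,\theta^m]}\quad\text{for a.e. }H,\qquad c_K=\frac1{K(2\pi)^K}.\tag{2.3}$$

(Proof: Appendices D and E.)

In (2.3), $d\theta$ is surface measure, $1/0=\infty$, and $D^2\Psi$ is the pointwise Hessian, which exists almost everywhere by Alexandrov's theorem. For $m=1$ and $K=2$ the inequality reads $\Psi^2\det D^2\Psi\ge(4\pi)^{-2}$. In that case (2.2) is a relative of the matching problem of AJTAI, KOMLÓS and TUSNÁDY (1984), about which we make no claim here.

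## 3. INTERPRETATION AS A SMOOTHING SPLINE

Write $\|u\|^2=\int u^2p\,dx$, and let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the inner product and norm of the empirical distribution of the regressors. Define

$$\Gamma(f)=\int a\,G(D^mf)\,dx,\qquad J(f)=\|f-f^0\|^2-2\lambda_N\Gamma(f).$$

Up to an additive constant, $J$ is (1.3) with $W=\max G-G$.

The functional $\Gamma$ is bounded and concave, and it is upper semicontinuous for weak convergence of $D^mf$. Hence $J$ has a unique minimizer $S=S_Nf^0$ over $\mathcal A$, and

$$J(f)\ge J(S)+\|f-S\|^2\quad(f\in\mathcal A),\qquad \|S-f^0\|^2\le 2\lambda_N[\Gamma(S)-\Gamma(f^0)]\le C\lambda_N.\tag{3.1}$$

**Theorem 3.1:** *Assume (A1)–(A3). Let $\hat f\in\mathcal F$ be an estimator whose mean squared residual exceeds the minimum over $\mathcal F$ by at most a non-random sequence $o(\lambda_N)$. Then*

$$\sup_{f^0\in\mathcal F_\eta}E\|\hat f-S_Nf^0\|^2=o(\lambda_N),$$

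*and the same holds for $\|\cdot\|_N$. Moreover, uniformly in $f^0\in\mathcal F_\eta$,*

$$\|y-\hat f\|_N^2=\|\varepsilon\|_N^2+J(S_Nf^0)+o_P(\lambda_N).\tag{3.2}$$

For $m=2$ and $K\ge4$, the theorem covers every minimizer of (1.2) over $\mathcal F$ with $h^2=o(\lambda_N)$. This includes $h\asymp N^{-2/(4+K)}$, for which the weight $h^2$ has the order of the optimal parameter of a second order spline. It also covers sieve versions that come within $o(\lambda_N)$ of the minimum.

If $\mathcal C=-\mathcal C$ and the errors are symmetric, then $G$ is even and $S_N$ reproduces polynomials of degree less than $m$. This is the counterpart of the unbiasedness for linear functions noted by Pinheiro.

The proof rests on two lemmas, neither of which uses Theorem 2.1. Let $\nu(u)=\sum_i\varepsilon_iu(x_i)$. For a dyadic number $r$, put

$$\|w\|_{(r)}^2=\sum_Q\sum_{|\alpha|\le K}r^{2|\alpha|}\int_Q(D^\alpha w)^2,$$

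where $Q$ runs over the dyadic subcubes of $\mathcal X$ of side $r$. On piecewise polynomials of degree at most $m$, this norm is equivalent to $\|\cdot\|$, uniformly in $r$.

**Lemma 3.2:** *Under (A1)–(A2), there is a random variable $Z_r$ with $EZ_r^2\le CNr^{-K}$ such that $|\nu(w)|\le Z_r\|w\|_{(r)}$ for all $w$.* (Proof: Appendix A.)

Let $\ell=\ell_N$ be dyadic, with $\ell\to0$ and $N\ell^K\to\infty$, and put

$$\Lambda=\ell^{m-K}\gamma(N\ell^K).$$

Let $\Pi$ be the $L^2(dx)$ projection on the functions that are polynomials of degree less than $m$ on each dyadic cube of side $\ell$. Then $\sup|f-\Pi f|\le C\ell^m$ on $\mathcal A$. Finally, let $\underline G=\liminf g_n$ and $\overline G=\limsup g_n$.

**Lemma 3.3:** *Assume (A1)–(A2). Let $\mathcal K$ be a compact convex subset of the interior of $\mathcal C$, and let $\epsilon>0$. There are random variables $R_N\geq0$, with $\limsup ER_N\le\epsilon$, that have the following property. For every $f$ with $D^mf\in\mathcal K$ a.e., there exist $f^-,f^+\in\mathcal A$ such that $f^\pm-f\in W_0(\mathcal X)$, $\sup|f^\pm-f|\le C\ell^m$, and*

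$$\nu(f-\Pi f)/\Lambda\le\int a\,\overline G(D^mf^-)+R_N,\tag{3.3}$$

$$\nu(f^+-\Pi f^+)/\Lambda\ge\int a\,\underline G(D^mf)-R_N.\tag{3.4}$$

*The constant $C$ does not depend on $\mathcal K$ or $\epsilon$.* (Proof: Appendix C.)

The property holds simultaneously for all $f$, so $f$ may depend on the data.

**Proof of Theorem 3.1.** Write $\lambda=\lambda_N$. Fix a small $\kappa>0$ and take $\ell$ dyadic with $\kappa\sqrt\lambda\le\ell^m<2^m\kappa\sqrt\lambda$. By (2.1), $N\ell^K$ is at least of order $\sqrt N$, and

$$\Lambda/N\sim\lambda,\qquad (N\ell^K)^{-1}=o(\lambda).$$

Below, $C$ does not depend on $\kappa$. The letter $T$ denotes non-negative random variables, not depending on $f$, with $\limsup_N\sup_{f^0}ET\le C\kappa$.

Apply Bernstein's inequality to the Gram matrix of the monomials on each cube. Outside an event of probability smaller than any power of $N$, we get $|\,\|w\|_N^2-\|w\|^2|\le\kappa\|w\|^2$ for all $w$ in the range of $\Pi$. We work outside this event. It follows that

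$$|\,\|u\|_N^2-\|u\|^2|\le C\kappa(\lambda+\|u\|^2)\qquad(u\in\mathcal A-\mathcal A).\tag{3.5}$$

Next, decompose

$$f-f^0=(f-\Pi f)+\Pi(f-f^0)-(f^0-\Pi f^0).$$

Lemma 3.2 applies to the second term, and $E(Z_\ell/N)^2=o(\lambda)$. The third term is deterministic, so its image under $N^{-1}\nu$ has standard deviation $O(\ell^m/\sqrt N)=o(\lambda)$. Therefore

$$N^{-1}|\nu(f-f^0)-\nu(f-\Pi f)|\le\kappa\|f-f^0\|^2+\lambda T\qquad(f\in\mathcal A).\tag{3.6}$$

The estimator minimizes, up to $o(\lambda)$,

$$L(f)=\|y-f\|_N^2-\|\varepsilon\|_N^2=\|f-f^0\|_N^2-2N^{-1}\nu(f-f^0).$$

For $f\in\mathcal A$, let $f_\kappa=f^0+(1-\kappa)(f-f^0)$. Then $D^mf_\kappa$ takes its values in $\mathcal K=(1-\kappa)\mathcal C+\kappa\mathcal C_\eta$. We apply Lemma 3.3 with this $\mathcal K$ and $\epsilon=\kappa$. By Theorem 2.1, $\underline G=\overline G=G$.

*Lower bound.* Let $\bar f=(f_\kappa)^-$, so that $\|\bar f-f\|\le C\kappa(\sqrt\lambda+\|f-f^0\|)$. From (3.3) and (3.6),

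$$N^{-1}\nu(f-f^0)=\frac{\nu(f_\kappa-f^0)}{(1-\kappa)N}\le\lambda\Gamma(\bar f)+C\kappa\|f-f^0\|^2+\lambda T .$$

Using (3.5) and then (3.1), we obtain for every $f\in\mathcal A$

$$L(f)\ge J(\bar f)-C\kappa\|f-f^0\|^2-\lambda T\ge J(S)+(1-C\kappa)\|f-S\|^2-\lambda T .\tag{3.7}$$

*Upper bound.* Let $f^*=(S_\kappa)^+$. We have $\|f^*-f^0\|^2\le C\lambda$, and $D^m(f^*-f^0)$ is bounded. By compactness, $f^*-f^0\to0$ in $C^{m-1}$, uniformly in $f^0$ and in the data. Hence $f^*\in\mathcal F$ for large $N$. From (3.4)–(3.6) and the convexity of $J$,

$$L(f^*)\le J(S_\kappa)+\lambda T\le J(S)+\lambda T.\tag{3.8}$$

Since $L(\hat f)\le L(f^*)+o(\lambda)$, inequalities (3.7) and (3.8) give

$$\|\hat f-S\|^2\le\lambda T,\qquad |L(\hat f)-J(S)|\le\lambda T.$$

By (3.5), the first bound also holds for $\|\cdot\|_N$. The excluded event is harmless, because $\hat f$ and $S$ are uniformly bounded. Let $N\to\infty$ and then $\kappa\to0$. ∎

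## 4. RISK, RESIDUALS AND AVERAGES OF THE FITTED VALUES

**Corollary 4.1:** *Under the assumptions of Theorem 3.1:*

*(i) Uniformly on $\mathcal F_\eta$,*
$$E\|\hat f-f^0\|^2=\|S_Nf^0-f^0\|^2+o(\lambda_N).$$

*(ii) If $\eta$ is small enough, the supremum of this risk over $\mathcal F_\eta$ is of exact order $\lambda_N$.*

*(iii) For each fixed $f^0\in\mathcal F_\eta$, the risk is $o(\lambda_N)$, also for $\|\cdot\|_N$, and*
$$\|y-\hat f\|_N^2=\|\varepsilon\|_N^2-2\lambda_N\Gamma(f^0)+o_P(\lambda_N).$$

(Proof: Appendix F.)

Part (ii) shows that the remainder in Theorem 3.1 is of smaller order than the effect being described. The worst case risk is, to first order, the oversmoothing bias of a spline. By (iii), no fixed function in $\mathcal F_\eta$ attains this order.

The penalty is nevertheless visible at a fixed function, through averages. For $\varphi\in W^{m,\infty}(\mathcal X)$, let $d_+\le d_-$ be the right and left derivatives at zero of the concave function $t\mapsto\Gamma(f^0+t\varphi)$.

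**Corollary 4.2:** *Assume (A1)–(A3), with $f^0$ and $\varphi$ fixed. Let $\hat f$ minimize over $\mathcal F$ either the sum of squared residuals or, when $m=2$ and $h^2=o(\lambda_N)$, criterion (1.2). Then*

$$d_+-o_P(1)\le\lambda_N^{-1}\langle\hat f-f^0,\varphi\rangle_N\le d_-+o_P(1).$$

*If $G$ is differentiable at $D^mf^0(x)$ for almost every $x$, the middle term converges in probability to*

$$\int a\,\nabla G(D^mf^0)\cdot D^m\varphi\,dx .$$

(Proof: Appendix F.)

This is the weak form of the Euler equation of (1.3). As an example, take Pinheiro's class and $f^0(x)=t(x_1-\tfrac12)^2/2$, where $x_1$ here denotes the first coordinate. If $t<B$ is close enough to $B$, then $\Gamma(f^0)<\Gamma(0)$. For $\varphi=f^0$, concavity gives $d_-\le\Gamma(f^0)-\Gamma(0)<0$. The corresponding weighted average of the fitted values has an error of order $\lambda_N$. It is therefore not root-$N$ consistent for any $K\ge4$, although the true function is a quadratic polynomial.

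## 5. CONCLUDING REMARKS

Pinheiro added a penalty to least squares in order to imitate a smoothing spline, and added a bound in order to prove consistency. With four or more regressors, the bound alone already produces a spline. Its weight $\lambda_N$ is fixed by the sample size and is too large for worst case optimality. Reducing the bandwidth does not remove it.

Our results have the following limits. They do not cover $K<2m$, true functions that touch the bound, bandwidths with $h^2$ of order $\lambda_N$ or larger, or the unconstrained linear formulas of PINHEIRO (1991). We have not proved that $G$ is everywhere differentiable. At a fixed $f^0$, we show that the risk is $o(\lambda_N)$ but do not find its exact order.

## APPENDIX A

### Bounds for the noise

*Proof of Lemma 3.2.* By Sobolev's inequality and scaling, evaluation at a point interior to one of the cubes is a functional of squared norm at most $Cr^{-K}$ on the Hilbert space normed by $\|\cdot\|_{(r)}$. Let $Z_r$ be the norm of $\nu$. Given the design, $\nu$ is a sum of $N$ independent centered elements of the dual space. Hence $EZ_r^2\le CNr^{-K}$. ∎

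For a signed measure $\sigma$ on $\mathcal X$, let $\|\sigma\|_*=\sup\{\int u\,d\sigma:\|u\|_{W^{m,\infty}(\mathcal X)}\le1\}$.

**Lemma A.1:** *For $n\ge2$, fixed points $z_1,\dots,z_n\in\mathcal X$ and independent centered variables $\zeta_i$,*

$$E\Big\|\sum_i\zeta_i\delta_{z_i}\Big\|_*\le C\gamma(n)\Big(n^{-1}\sum_iE\zeta_i^2\Big)^{1/2}.$$

*Proof.* Extend $u$ to a function with fixed compact support and bounded $W^{m,\infty}$ norm. Let $\Phi$ be a smooth compactly supported kernel with integral one and with vanishing moments of orders $1,\dots,m-1$. Put $\Phi_b=b^{-K}\Phi(\cdot/b)$. Then $|u-u*\Phi_b|\le Cb^m$, so

$$\Big|\sum_i\zeta_iu(z_i)\Big|\le Cb^m\sum_i|\zeta_i|+\|u\|_{H^m}\Big\|\sum_i\zeta_i\Phi_b(z_i-\cdot)\Big\|_{H^{-m}}.\tag{a.1}$$

The last norm has second moment $\|\Phi_b\|^2_{H^{-m}}\sum E\zeta_i^2$. Moreover, $\|\Phi_b\|_{H^{-m}}^2$ is at most $Cb^{2m-K}$ if $K>2m$, and at most $C\log(2/b)$ if $K=2m$. Take $b=n^{-1/K}$. ∎

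## APPENDIX B

### The problem on one cube

**Lemma B.1:** *The functions $\underline G$ and $\overline G$ are continuous on $\mathcal C$ and vanish on $\partial\mathcal C$, and $\underline G$ is concave. On each compact subset $\mathcal K$ of the interior, $\underline G-o(1)\le g_n\le\overline G+o(1)$ uniformly, and*

$$E\sup_{\mathcal K}|V_n/\gamma(n)-g_n|\to0 .$$

*Proof.* The function $V_n$ is concave, non-negative and bounded by $C\|\sum e_i\delta_{z_i}\|_*$. It is therefore Lipschitz on $\mathcal K$, with a constant proportional to this bound. By Lemma A.1, the $g_n$ are uniformly bounded and equi-Lipschitz on $\mathcal K$. This gives continuity in the interior and the uniform inequalities. A lower limit of concave functions is concave.

Replacing one pair $(z_i,e_i)$ by $(z_i',e_i')$ changes $V_n(H)$ by at most $C(|e_i|+|e_i'|)$. The Efron–Stein inequality gives $\operatorname{Var}V_n(H)\le Cn=o(\gamma(n)^2)$. A finite net in $\mathcal K$ then yields the last assertion.

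It remains to treat the boundary. If $\operatorname{dist}(H,\partial\mathcal C)\le t\le1$, there is a unit vector $\zeta$ such that $\zeta\cdot D^mu\le t$ for every $u$ admissible in (2.2). This function has integral zero over $\mathcal X$ and is bounded, so $\int(\zeta\cdot D^mu)^2\le Ct$. By Plancherel's theorem,

$$\int\big[1+|k|^{2m}q(k/|k|)\big]\,|\hat u(k)|^2dk\le C,\qquad q(\theta)=1+(\zeta\cdot\theta^m)^2/t .$$

Let $I(t)=\sup_{|\zeta|=1}\int d\theta/q(\theta)$. A non-zero homogeneous polynomial vanishes only on a null subset of the sphere. Hence $I(t)\to0$ as $t\to0$, by Dini's theorem.

Use this weighted norm in place of $H^m$ in (a.1). The squared dual norm of $\Phi_b$ is at most $C+CI(t)b^{2m-K}$ if $K>2m$, and at most $C+CI(t)\log(2/b)$ if $K=2m$. With $b=(I(t)/n)^{1/K}$ we obtain $\overline G(H)\le CI(t)^{m/K}$. ∎

For a cube $Q\subset\mathcal X$ with center $x_Q$, let

$$V(Q,H)=\max\{\nu(u):u\in W_0(Q),\ H+D^mu\in\mathcal C\}.$$

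Given $\rho\in(0,1/2)$, the *core* $Q'$ is the concentric cube whose side is $1-\rho$ times that of $Q$.

**Lemma B.2:** *Let $\ell$ and $\Lambda$ be as in section 3. Fix $t\in(0,1]$, $\rho$ and $\mathcal K$. For the cubes $Q$ of side $r=t\ell$ there are variables $\vartheta_Q\ge0$, with $\sup_QE\vartheta_Q\to0$, such that:*

*(i) For all $H\in\mathcal K$,*
$$a(x_Q)\underline G(H)-\vartheta_Q\le\frac{V(Q,H)}{\Lambda|Q|}\le a(x_Q)\overline G(H)+\vartheta_Q .$$

*(ii) If $|D^\alpha w|\le r^{m-|\alpha|}$ on $Q$ for $|\alpha|\le m$, then $|\nu(w1_Q)|\le\Lambda|Q|(C+\vartheta_Q)$. If $w$ also vanishes on $Q'$, the constant $C$ may be replaced by $C\sqrt\rho$.*

*Proof.* Let $n=\lfloor N\int_Qp\rfloor$. Uniformly in $Q$,

$$r^m\gamma(n)\sim\Lambda|Q|\,p(x_Q)^{1-m/K}.$$

Rescale $Q$ to $\mathcal X$. The number of observations in $Q$ differs from $n$ by $O(\sqrt n)$ in mean. Their common law is within $o(1)$ of the uniform law in total variation. We may thus couple them with a uniform sample $(z_i,e_i)_{i\le n}$, using the same $e_i$, so that each pair of locations differs with probability $o(1)$.

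The rescaled noise measure then differs from $l(x_Q)\sum_{i\le n}e_i\delta_{z_i}$ in three ways. The surplus or missing observations contribute $O(\sqrt n)$ to the expected $\|\cdot\|_*$ norm. The unequal pairs and the variation of $l$ give sums whose multipliers have total variance $o(n)$. By Lemma A.1, applied conditionally on the locations, these contribute $o(\gamma(n))$. The same bounds hold after restricting the measures to the image of $Q\setminus Q'$.

Part (i) now follows from Lemma B.1. For (ii), Lemma A.1 bounds the mean of $\|\sum e_i\delta_{z_i}\|_*$ by $C\gamma(n)$. It bounds the mean for the restricted measure by $C\sqrt\rho\,\gamma(n)$. Both norms have variance $O(n)$, by the Efron–Stein inequality. ∎

## APPENDIX C

### Proof of Lemma 3.3

Fix $\rho$, and a smooth function $0\le\chi\le1$ that is compactly supported in the open unit cube and equal to one on its core. Let $\chi_Q$ be its rescaling to $Q$. Then fix a small $\delta>0$.

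**(i) Choice of a scale.** For a cube $Q$ of side $r$, let $H_Q\in\mathcal K$ be the average of $D^mf$ over $Q$. Let $P_Q$ be the polynomial with $D^mP_Q=H_Q$ whose derivatives of order less than $m$ agree with those of $f$ at $x_Q$. Call $Q$ *good* if

$$|D^\alpha(f-P_Q)|\le\delta\,r^{m-|\alpha|}\quad\text{on }Q,\qquad|\alpha|<m .$$

There is an integer $k=k(\delta)$ such that $Q$ is good whenever the mean of $|H_{\tilde Q}-H_Q|^2$, over the subcubes $\tilde Q$ lying $k$ generations below $Q$, is at most $1/k$. Suppose not. After rescaling, we would have a sequence of functions $f-P_Q$ with zero Taylor polynomial of degree $m-1$ at the center, and with bounded $m$-th derivatives tending weakly to zero. By the Arzelà–Ascoli theorem they would tend to zero in $C^{m-1}$, a contradiction.

The averages of $D^mf$ over the dyadic cubes of sides $\ell,2^{-k}\ell,2^{-2k}\ell,\dots$ form a bounded martingale. Its increments are orthogonal, so one of the first $Ck/\delta$ increments has squared $L^2$ norm at most $\delta/k$. By Markov's inequality, there is $j\le j_0(\delta)$ such that the dyadic cubes of side $r=2^{-j}\ell$ that are not good have total volume at most $\delta$. We work with these cubes. The level $j$ depends on $f$, but $j_0$ does not.

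**(ii) The two modifications.** On a good cube let $u_Q=\chi_Q(f-P_Q)$. By Leibniz's rule,

$$|D^mu_Q-\chi_Q(D^mf-H_Q)|\le C_\chi\delta .$$

Thus both $H_Q+D^mu_Q$ and $D^m(f-u_Q)$ lie within $C_\chi\delta$ of the convex set $\mathcal K$. Choose $\delta\le\rho$ so small that $C_\chi\delta\le\min\{1,\operatorname{dist}(\mathcal K,\partial\mathcal C)\}$. Then $u_Q$ is admissible for $V(Q,H_Q)$, and

$$f^-=f-\sum_{\text{good}}u_Q\in\mathcal A .$$

On each good core, $f^-=P_Q$. Let $u_Q'$ attain $V(Q',H_Q)$, and put

$$f^+=f^-+\sum_{\text{good}}u_Q'\in\mathcal A .$$

Both $f^\pm-f$ belong to $W_0(\mathcal X)$ and are bounded by $C\ell^m$.

**(iii) Remainders.** Let $P$ equal $P_Q$ on every cube of side $r$. Put

$$\bar\vartheta=\sum_{j\le j_0}\ \sum_{Q\text{ of side }2^{-j}\ell}|Q|(\vartheta_Q+\vartheta_{Q'}).$$

This variable does not depend on $f$, and $E\bar\vartheta\to0$.

On every cube, $|D^\alpha(f^--P)|\le Cr^{m-|\alpha|}$ for $|\alpha|\le m$. On good cores, $f^--P=0$. Lemma B.2(ii) gives

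$$|\nu(f^--P)|\le C\Lambda(\sqrt\rho+\delta+\bar\vartheta).$$

The functions $P-\Pi f$ and $P-\Pi f^+$ are piecewise polynomials bounded by $C\ell^m$. By Lemma 3.2, their images under $\nu$ are bounded by $C\ell^m\sum_{j\le j_0}Z_{2^{-j}\ell}$. The mean of this variable is $O(\ell^{m-K}\sqrt{N\ell^K})=o(\Lambda)$.

**(iv) Conclusion.** We have

$$\nu(f-\Pi f)=\sum_{\text{good}}\nu(u_Q)+\nu(f^--P)+\nu(P-\Pi f).$$

By Lemma B.2(i), the sum is at most $\Lambda\big[\sum_{\text{good}}|Q|a(x_Q)\overline G(H_Q)+\bar\vartheta\big]$. Since $D^mf^-=H_Q$ on good cores, the bracket is at most

$$\int a\,\overline G(D^mf^-)+C\rho+\bar\vartheta+o(1).$$

Similarly,

$$\nu(f^+-\Pi f^+)=\sum_{\text{good}}V(Q',H_Q)+\nu(f^--P)+\nu(P-\Pi f^+).$$

By Lemma B.2(i) and Jensen's inequality for the concave function $\underline G$, this sum is at least

$$\Lambda\Big[\int a\,\underline G(D^mf)-C(\rho+\delta)-\bar\vartheta-o(1)\Big].$$

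The $o(1)$ terms come from the uniform continuity of $a$ and do not depend on $f$. Taking $\rho$ small proves (3.3) and (3.4). ∎

## APPENDIX D

### Proof of Theorem 2.1 for $K>2m$

Let $v(L)$ be the expected maximum in (2.2) when $\mathcal X$ is replaced by a cube of side $L$ and the locations form a Poisson process of unit intensity. Admissible functions on disjoint cubes can be added. Hence

$$v(L')\ge\lfloor L'/L\rfloor^Kv(L)\qquad(L'\ge L).$$

By scaling, and because a Poisson variable of mean $n$ differs from $n$ by $O(\sqrt n)$ in mean,

$$v(L)/L^K=g_{\lfloor L^K\rfloor}(H)+o(1).$$

This ratio is bounded for large $L$, so it converges to $\sup_Lv(L)/L^K$. Therefore $g_n(H)$ converges.

If $H$ is interior, then $v(1)>0$. Indeed, when the cube contains exactly one point, we may use a small bump with the sign of its mark. The other assertions follow from Lemma B.1. ∎

## APPENDIX E

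### Proof of Theorem 2.1 for $K=2m$

By Lemma A.1, replacing $e_i$ by a bounded standardized variable $e_i'$ changes $g_n$ by at most $C(E(e_i-e_i')^2)^{1/2}$. The limit obtained below does not depend on the error law, so we may suppose that the $e_i$ are bounded.

We use the following two classical facts.

**Alexandrov's theorem** (EVANS and GARIEPY (1992, ch. 6)). A concave function has a second order Taylor expansion at almost every point. The Hessian in this expansion is the density of the absolutely continuous part of the distributional Hessian, whose singular part is negative semidefinite.

**Lusin truncation.** For $w\in W^{m,4}(\mathbb R^K)$ and $b>0$, there is $w'$ with

$$\|w'\|_{W^{m,\infty}}\le Cb,\qquad |\{w'\ne w\}|\le Cb^{-4}\|w\|_{W^{m,4}}^4 .$$

This is Whitney's extension theorem applied on the set where the maximal functions of the derivatives of $w$ are at most $b$; see BOJARSKI and HAJŁASZ (1993). By the Cauchy–Schwarz inequality, it implies

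$$\|w-w'\|_{H^m}^2\le Cb^{-2}\|w\|^4_{W^{m,4}}.\tag{e.1}$$

**(i) The coarse scales.** Fix $\tau\in(0,1/2)$. We apply Lemma 3.3 with $N=n$, $p=l=1$ and $\ell\asymp n^{-\tau/K}$. Then

$$\Lambda/\gamma(n)\to s=\sqrt{1-\tau}.$$

Regard functions in $W_0(\mathcal X)$ as periodic, with Fourier coefficients $\hat u_k$, $k\in2\pi\mathbb Z^K$. Let

$$\xi_k=\gamma(n)^{-1}\sum_{j\le n}e_j\exp(-\mathrm ik\cdot z_j),\qquad\text{so that}\qquad E\xi_k\overline{\xi_{k'}}=\frac{1\{k=k'\}}{\log n}.$$

Write $\sum'$ for a sum over $0<|k|\le1/\ell$. For an even continuous function $\beta$ on the sphere, define

$$\mathcal L(u)={\sum}'\xi_k\overline{\hat u_k},\qquad v_\beta(x)={\sum}'\beta(k/|k|)\,|k|^{-K}\xi_k\exp(\mathrm ik\cdot x).$$

For a positive semidefinite form $A$, write $A[Z]=A[Z,Z]$ and $A(\theta)=A[\theta^m]$.

Comparison of sums with integrals gives

$$(\log n)^{-1}{\sum}'\beta(k/|k|)|k|^{-K}\to\tau c_K\int\beta\,d\theta .$$

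Since $K=2m$, it follows that, uniformly in $x$,

$$E\,A[D^mv_\beta(x)]\to\tau c_K\int\beta^2A(\theta)\,d\theta,\qquad E|D^mv_\beta(x)|^4\le C\tau^2+o(1),\tag{e.2}$$

and that the derivatives of $v_\beta$ of order less than $m$ tend to zero in fourth mean. For the fourth moments, note that each derivative of order at most $m$ has the form $\gamma(n)^{-1}\sum_je_jM(x-z_j)$, with $|M|\le C\ell^{-m}$ and $\int M^2\le C\log n$. Its fourth moment is thus at most three times its squared variance plus $C\ell^{-2m}/n$, and the last term tends to zero.

If $A$ is positive definite and $\beta(\theta)=1/A(\theta)$, Parseval's identity gives

$$\mathcal L(u)=\int A[D^mv_\beta,D^mu].\tag{e.3}$$

Let $P_H$ be a polynomial with $D^mP_H=H$. Suppose that $u,u'\in W_0(\mathcal X)$ have $m$-th derivatives bounded by $C$, and that $\sup|u-u'|\le C\ell^m$. Put $f=P_H+u$. We claim that

$$\nu(u)/\gamma(n)=\nu(f-\Pi f)/\gamma(n)+\mathcal L(u')+\text{remainder},\tag{e.4}$$

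where the supremum of the absolute remainder over $u,u'$ tends to zero in mean.

Indeed, $u=(f-\Pi f)-(P_H-\Pi P_H)+\Pi u$. The function $P_H-\Pi P_H$ has $\|\cdot\|_{(\ell)}$ norm $O(\ell^m)$. So does the difference between $\Pi u$ and the Fourier sum of $u'$ over $|k|\le1/\ell$. To see this, use the $H^m$ approximation bounds for derivatives of order up to $m$, and the frequency restriction for higher ones. By Lemma 3.2, these two functions contribute $O(\sqrt n)/\gamma(n)$. The zero frequency contributes $O(|\xi_0|)$. This proves (e.4).

**(ii) The lower limit satisfies (2.3).** Let $H$ be an interior point at which $\underline G$ has a second order expansion, and put $A=-D^2\underline G(H)$. Fix $\beta$, and a smooth $0\le\chi\le1$ compactly supported in the open cube. Let $w=\chi v_\beta$.

Truncate $w$ at level $b=\tau^{1/4}$, and multiply the result by a fixed cutoff equal to one on the support of $\chi$. This gives $w'\in W_0(\mathcal X)$ with $|D^mw'|\le C\tau^{1/4}$. By (e.1) and (e.2), $\|w-w'\|_{H^m}^2$ is bounded by a variable of mean $O(\tau^{3/2})+o(1)$.

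By (e.3) with the identity form, and by the Cauchy–Schwarz inequality, replacing $w$ by $w'$ changes $\mathcal L(w)$ and $\int A[D^mw]$ by $O(\tau^{5/4})+o(1)$ in mean. Moreover,

$$E\mathcal L(w)\to\tau c_K\int\chi\int\beta\,d\theta,\qquad E\int A[D^mw]\to\tau c_K\int\chi^2\int\beta^2A(\theta)\,d\theta .$$

For small $\tau$, Lemma 3.3 applies to $f=P_H+w'$. The function $u=f^+-P_H$ is admissible in (2.2). From (3.4), and from (e.4) with $u'=w'$,

$$V_n(H)/\gamma(n)\ge s\int\underline G(H+D^mw')+\mathcal L(w')-R_n',$$

where $\limsup ER_n'$ can be made arbitrarily small.

Expand $\underline G$ at $H$. The linear term integrates to zero. Because $|D^mw'|\le C\tau^{1/4}$, the remainder is at most $\int|D^mw'|^2$ times a constant that tends to zero with $\tau$. Taking expectations and letting $n\to\infty$, we find

$$\underline G(H)\ge s\Big[\underline G(H)-\frac{\tau c_K}2\int\chi^2\int\beta^2A(\theta)\,d\theta\Big]+\tau c_K\int\chi\int\beta\,d\theta-o(\tau).$$

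Subtract $s\underline G(H)$ and divide by $\tau$. Letting $\tau\to0$ and then $\chi\uparrow1$ gives

$$\underline G(H)\ge c_K\int\big[2\beta-\beta^2A(\theta)\big]d\theta .$$

Take $\beta=1/(A(\theta)+t)$ and let $t\downarrow0$. Thus $\underline G$ satisfies (2.3).

**(iii) An inequality at points of contact from above.** Let $\Psi$ be smooth near $\mathcal C$, with negative definite Hessian on $\mathcal C$. Suppose that $\overline G\le\Psi$ on $\mathcal C$, with equality at an interior point $H$. Put $A=-D^2\Psi(H)$. We show that

$$\Psi(H)\le c_K\int d\theta/A(\theta).\tag{e.5}$$

Let $u$ attain $V_n(H)$, and fix $t\in(0,1)$. Lemma 3.3 applies to $f=P_H+(1-t)u$, with $\mathcal K=(1-t)\mathcal C+tH$. Put $u'=f^--P_H$ and $Y=D^mv_\beta$, where $\beta=1/A(\theta)$. By (3.3), (e.3) and (e.4),

$$(1-t)V_n(H)/\gamma(n)\le\int\big\{s\Psi(H+D^mu')+A[Y,D^mu']\big\}+R_n',$$

with $\limsup ER_n'$ again arbitrarily small.

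Let $\psi(Z)=\Psi(H)+\nabla\Psi(H)\cdot Z-\Psi(H+Z)$. For $H+Z\in\mathcal C$, we have $\psi(Z)\ge c|Z|^2$ and $\psi(Z)\ge\frac12A[Z]-C|Z|^3$. By the first bound, $A[Y,Z]-s\psi(Z)\le0$ unless $|Z|\le C|Y|$. By the second, in all cases,

$$A[Y,Z]-s\psi(Z)\le\frac{A[Y]}{2s}+C|Y|^3 .$$

Use this with $Z=D^mu'$, whose integral is zero. Take expectations, apply (e.2), and let $n\to\infty$ and $t\to0$. We obtain

$$\Psi(H)=\overline G(H)\le s\Psi(H)+\frac{\tau c_K}{2s}\int\frac{d\theta}{A(\theta)}+C\tau^{3/2}.$$

Subtracting $s\Psi(H)$, dividing by $\tau$ and letting $\tau\to0$ gives (e.5).

**(iv) Comparison.** Let $\Psi$ be any non-negative concave solution of (2.3) in the interior of $\mathcal C$. We regularize it in three steps, each of which preserves (2.3).

1. Replace it by $b\Psi(\cdot/b)$ with $b>1$. This function is defined on a neighbourhood of $\mathcal C$, and both sides of (2.3) are multiplied by $b$.
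2. Convolve with a smooth probability density of small support. The map $A\mapsto\int d\theta/A(\theta)$ is convex and decreasing, and the singular part of the Hessian is negative semidefinite. Jensen's inequality therefore preserves (2.3).
3. Add $t(C_0-|H|^2)$, with $t>0$ and $C_0>\max_{\mathcal C}|H|^2$.

The resulting function $\Psi_1$ is smooth and positive on $\mathcal C$, has negative definite Hessian, and satisfies (2.3) everywhere on $\mathcal C$.

Let $\mu=\max_{\mathcal C}\overline G/\Psi_1$, and suppose that $\mu>1$. Since $\overline G$ vanishes on the boundary, the maximum is attained at an interior point $H$. Apply (e.5) to $\mu\Psi_1$, and then (2.3) to $\Psi_1$:

$$\mu\Psi_1(H)\le\frac{c_K}{\mu}\int\frac{d\theta}{-D^2\Psi_1(H)[\theta^m,\theta^m]}\le\frac{\Psi_1(H)}{\mu} .$$

This is impossible, so $\overline G\le\Psi_1$. Removing the three regularizations gives $\overline G\le\Psi$ in the interior.

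By (ii), we may take $\Psi=\underline G$. Hence $\underline G=\overline G$, and this function is the smallest non-negative concave solution of (2.3). The inequality makes it positive almost everywhere, and concavity then makes it positive throughout the interior. Lemma B.1 supplies the remaining assertions. ∎

## APPENDIX F

### Proofs of the corollaries

*Corollary 4.1.* Part (i) and the upper bound in (ii) follow from Theorem 3.1 and (3.1).

For the lower bound in (ii), let $H_1$ be the coordinate vector corresponding to $\alpha=(m,0,\dots,0)$. Choose $t_-<0<t_+$ such that the points $t_\pm H_1$ are interior to $\mathcal C$ and $G(t_\pm H_1)\le G(0)/2$. Let $F$ be a periodic function of one variable whose $m$-th derivative is a step function with values $t_\pm$. With $x_1$ the first coordinate, put

$$f^0(x)=r^mF(x_1/r),\qquad r^m=\kappa\sqrt{\lambda_N}.$$

This function belongs to $\mathcal F_\eta$ for small $\eta$ and large $N$, and $\Gamma(f^0)\le\Gamma(0)/2$. From $J(S)\le J(0)$ we get $\Gamma(S)\ge\Gamma(0)-C\kappa^2$. Fix $\kappa$ so that $\Gamma(S)-\Gamma(f^0)\ge\Gamma(0)/4$.

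Let $\zeta$ be the periodic step function formed with supergradients of $G$ at $t_\pm H_1$. By concavity,

$$\Gamma(0)/4\le\int a(x)\,\zeta(x_1/r)\cdot D^m(S-f^0)\,dx .$$

Approximate the field $a(x)\zeta(x_1/r)$, within $\epsilon$ in $L^1$, by a smooth compactly supported field whose $m$-th derivatives are bounded by $C_\epsilon r^{-m}$. Integration by parts bounds the right side by $C\epsilon+C_\epsilon r^{-m}\|S-f^0\|$. With $\epsilon$ small, this gives $\|S-f^0\|^2\ge c\lambda_N$.

For (iii), fix $f^0$. By (3.1), $S\to f^0$ in $L^2$, so $D^mS\to D^mf^0$ weakly. Upper semicontinuity gives $\limsup\Gamma(S)\le\Gamma(f^0)$. Using (3.1) again, $\Gamma(S)\to\Gamma(f^0)$ and $\|S-f^0\|^2=o(\lambda_N)$. Now apply Theorem 3.1, (3.2) and (3.5). ∎

*Corollary 4.2.* For small $|t|$, the function $f^0+t\varphi$ belongs to $\mathcal F_{\eta/2}$. Let $\hat f_t$ be a least squares estimator over $\mathcal F$ computed from the responses $y_i+t\varphi(x_i)$, and put $u_t=\hat f_t-f^0-t\varphi$. By Corollary 4.1(iii),

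$$\|u_t\|_N^2=o_P(\lambda_N),\qquad\langle\varepsilon,u_t\rangle_N=\lambda_N\Gamma(f^0+t\varphi)+o_P(\lambda_N).$$

The same relations, with $t=0$, hold for $\hat u=\hat f-f^0$.

The first order condition for $\hat f$, in the direction of $\hat f_t$, is

$$\langle\varepsilon-\hat u,\ t\varphi+u_t-\hat u\rangle_N\le o(\lambda_N).$$

The right side accounts for the derivative of the Taylor penalty, which is $O(h^2)$. Since $\langle\varepsilon,\varphi\rangle_N=O_P(N^{-1/2})=o_P(\lambda_N)$, we obtain

$$t\langle\hat u,\varphi\rangle_N\ge\lambda_N[\Gamma(f^0+t\varphi)-\Gamma(f^0)]-o_P(\lambda_N).$$

Divide by $t$, and let $t$ tend to zero from each side. The last assertion follows by dominated convergence, because $G$ is Lipschitz on $\mathcal C_{\eta/2}$. ∎
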